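# ON THE APPROXIMATION RATIO OF SELF-REPRESENTATIVE LOW-RANK APPROXIMATION: A COUNTEREXAMPLE AND SHORT CORRECTED PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Anonymous (n.d.) states that the SP-RD algorithm selects $K$ columns of $\mathbf A\in\mathbb R^{N\times M}$ with approximation ratio (AR) at most $1+(\kappa^2-1)/(N-K)$, where $\kappa$ is the condition number of $\mathbf A$. **That theorem is false, so it has no proof at full strength.** We show that it holds exactly when $K=1$ or $K=N-1$. A short trace argument proves those two cases and, for every $K$, the bound with $\kappa^2-1$ multiplied by $\min(K,N-K)$. No selection rule improves this coefficient by more than a factor of two. We also prove the one-sample theorem of that paper in a few lines, at full strength. Finally, we show that some $K$ columns always achieve $1+K(\kappa^2-1)/(N+\kappa^2-1)$, which is optimal to first order as $\kappa\to1$.

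## INTRODUCTION

The truncated singular value decomposition gives the best low-rank description of a dataset, but its basis vectors are usually not data points. The column subset selection problem (CSSP) asks how much accuracy is lost when they must be.

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_M]\in\mathbb R^{N\times M}$ have rank $N$, and let $1\le K<N$. Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the eigenvalues of $\mathbf G=\mathbf A\mathbf A^T$. Put $\tau=\kappa^2-1$, so that $\lambda_1-\lambda_N=\tau\lambda_N$. The best rank-$K$ approximation $\mathbf A_K$ has error

$$E_K=\|\mathbf A-\mathbf A_K\|_F^2=\sum_{j>K}\lambda_j\ \ge\ (N-K)\lambda_N. \tag{1}$$

For an index set $\mathbb S$, let $\Pi_{\mathbb S}$ be the orthogonal projector onto the span of the corresponding columns $\mathbf A_{\mathbb S}$, and define

$$\operatorname{err}(\mathbb S)=\|\mathbf A-\Pi_{\mathbb S}\mathbf A\|_F^2=\operatorname{tr}\big((\mathbf I-\Pi_{\mathbb S})\mathbf G\big),\qquad \operatorname{AR}(\mathbb S)=\frac{\operatorname{err}(\mathbb S)}{E_K}.$$

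Theorem 2 of Anonymous (n.d.), which we call the source paper, claims that the $K$ samples returned by Spectrum Pursuit with Residual Descent (SP-RD) satisfy

$$\operatorname{AR}(\mathbb S)\le 1+\frac{\tau}{N-K}. \tag{2}$$

This paper contributes the following:

- We determine the pairs $(N,K)$ for which (2) is true. For most pairs, even exhaustive search cannot achieve it.
- We give short proofs of the source paper's one-sample theorem and of a corrected bound for SP-RD, using none of its lemmas.
- We show that $K/N$ is the optimal replacement for the coefficient $1/(N-K)$ when the best $K$ columns are selected.

## RELATED WORK AND MOTIVATION

Volume sampling draws a $K$-set $\mathbb S$ with probability proportional to $\det(\mathbf A_{\mathbb S}^T\mathbf A_{\mathbb S})$. Deshpande et al. (2006) computed its expected error and obtained the optimal worst-case ratio $K+1$. Guruswami & Sinop (2012) analyzed the same formula by majorization, and Dereziński et al. (2020) gave bounds in terms of stable ranks. Theorem 4 below also starts from this formula. We have not seen its bound stated elsewhere.

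The closest earlier work to our counterexample is Section 6 of Guruswami & Sinop (2012), which analyzes block matrices due to Deshpande & Vempala (2006). They let the condition number tend to infinity. Kept at a finite condition number, their calculation already gives Theorem 3 below when $K$ divides $N$. We observe that this contradicts (2), and we extend their convexity argument to all $(N,K)$ with the standard harmonic tight frame. For $K=N-1$ the construction is the shifted simplex of Deshpande et al. (2006); see also Section 4.2 of Amsel et al. (2026).

The averaging step in our proof of Theorem 1 appears, for unit columns, in Zaeemzadeh et al. (2019). We reprove it without that assumption. The trace estimate behind Theorem 2 is a standard one, in the spirit of Fan (1949). Table 1 compares the bounds.

Table 1: Bounds on the ratio of squared errors for $K$ selected samples.

| Selection | Bound | Status |
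|---|---|---|
| Volume sampling, in expectation | $\le 1+K$ | Deshpande et al. (2006) |
| SP-RD | $\le 1+\tau/(N-K)$ | False for $2\le K\le N-2$ |
| SP-RD | $\le 1+\min(K,N-K)\,\tau/(N-K)$ | Theorem 2 |
| Best subset, worst matrix | $\ge 1+K\tau/(N+K\tau)$ | Theorem 3 |
| Volume sampling, in expectation | $\le 1+K\tau/(N+\tau)$ | Theorem 4 |

## THE SAMPLING ALGORITHM AND ITS GUARANTEES

Algorithm 1 restates SP-RD with the normalizations in equations (9b) and (9c) of the source paper. A zero vector is normalized to zero. The source paper leaves the stopping rule open, and we assume only that each position is updated at least once.

**Algorithm 1: SP-RD (Anonymous, n.d.)**

**Require:** $\mathbf A$, $P\ge1$ and $K$. **Output:** $\mathbb S$.

Start from a random $K$-set $\mathbb S$ and update its positions cyclically:

1. Project $\mathbf A$ onto the orthogonal complement of the other $K-1$ selected columns, obtaining $\mathbf R=[\mathbf r_1,\dots,\mathbf r_M]$.
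2. Let $\mathbf u$ be a first left singular vector of $\mathbf R$. Let $\Omega$ consist of the current index and the $P$ indices with the largest correlation $|\mathbf u^T\mathbf r_m|/\|\mathbf r_m\|$.
3. With $\mathbf s_c=\mathbf a_c/\|\mathbf a_c\|$, select the $c\in\Omega$ that minimizes $\|\mathbf R-\mathbf s_c\mathbf s_c^T\mathbf R\|_F$, or equivalently maximizes $\|\mathbf R^T\mathbf s_c\|$.

Everything below also holds if Step 3 is read with $\mathbf s_c=\mathbf r_c/\|\mathbf r_c\|$. We begin with one sample, where Theorem 1 of the source paper is correct as stated.

**Theorem 1.** *Let $\rho^2=\lambda_1/\|\mathbf A\|_F^2$. For $K=1$, the output of SP-RD satisfies*

$$\operatorname{AR}(\mathbb S)\le1+\frac{(\kappa^2-1)(1-\rho^2)}{N-1}.$$

**Remark 1-** Equality is attained for every $N$ and $\kappa$. For $K=1$, the matrix constructed for Theorem 3 has $1-\rho^2=(N-1)/(N+\tau)$, so the two bounds coincide.

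For $K$ samples, the corrected statement is as follows.

**Theorem 2.** *SP-RD returns $K$ linearly independent columns. Any $K$ linearly independent columns satisfy*

$$\operatorname{AR}(\mathbb S)\le1+\min(K,N-K)\,\frac{\kappa^2-1}{N-K}.$$

**Remark 2-** For $K\in\{1,N-1\}$ this is exactly (2). In these cases (2) therefore does not distinguish SP-RD from any other choice of independent columns.

A factor of order $\min(K,N-K)$ cannot be avoided.

**Theorem 3.** *For all $1\le K<N$ and $\kappa\ge1$, there is an $N\times2N$ matrix of rank $N$, with unit columns and condition number $\kappa$, for which every $K$-set satisfies*

$$\operatorname{AR}(\mathbb S)\ge1+\frac{K\tau}{N+K\tau}.$$

*In particular, every $K$-set violates (2) when $0<K\tau<K(N-K)-N$.*

Volume sampling matches this lower bound to first order in $\tau$.

**Theorem 4.** *Under volume sampling,*

$$\mathbb E\operatorname{AR}(\mathbb S)\le1+\frac{K\tau}{N+\tau}.$$

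*Hence some $K$ columns satisfy this bound. For $K\in\{1,N-1\}$ and every $\kappa$, there is a matrix on which no $K$ columns do better.*

**Remark 3-** Let $c$ be the least constant such that every rank-$N$ matrix has $K$ columns with $\operatorname{AR}\le1+c\tau$. Theorem 4 gives $c\le K/N$, and Theorem 3 with $\tau\to0$ gives $c=K/N$. The coefficient in Theorem 2 exceeds this by the factor $N/\max(K,N-K)\le2$.

**Remark 4-** The bound of Theorem 4 is always below $K+1$. A volume sample can be drawn in $O(KMN^2)$ arithmetic operations (Guruswami & Sinop, 2012, Theorem 1.2), which is linear in the number of data points.

**Corollary 5.** *Fix $1\le K<N$ and $P\ge1$. Inequality (2) holds for every rank-$N$ matrix with $M>N$ and every run of SP-RD if and only if $K\in\{1,N-1\}$.*

The proofs follow the conclusion.

## EXAMPLES ON SYNTHETIC DATA

Both examples are exact and can be checked by hand.

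### A DATASET ON WHICH EVERY SELECTION FAILS

Let $\mathbf A$ be block diagonal with $K$ copies of

$$\mathbf C=\begin{pmatrix}4&4\\3&-3\end{pmatrix},\qquad \mathbf C\mathbf C^T=\operatorname{diag}(32,18).$$

Then $N=2K$, $\tau=7/9$ and $E_K=18K$. A block contributes error $50$ if neither of its columns is selected, $(\det\mathbf C)^2/25=576/25$ if one is, and $0$ if both are. A $K$-set has equally many empty and full blocks, and $50>2\cdot576/25$. One column per block is therefore optimal, and

$$\min_{|\mathbb S|=K}\operatorname{AR}(\mathbb S)=\frac{576/25}{18}=\frac{32}{25}=1.28 .$$

Inequality (2) promises $1+7/(9K)$, which for $K=3$ is $34/27<1.26$.

Repeating every column and dividing by $5$ gives $M>N$ and unit columns without changing either number. The weaker version of (2) for unsquared norms, shown in Table 1 of the source paper, fails at $K=6$ because $(61/54)^2<32/25$.

### A DATASET ON WHICH SP-RD STALLS

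The pair $(N,K)=(4,2)$ needs its own example, since by Theorem 4 the best subset satisfies (2) there. Let

$$\mathbf B=[\mathbf b_1,\mathbf b_2,\mathbf b_3,\mathbf b_4]=\begin{pmatrix}3&0&3&3\\0&3&3&-3\\4&0&-2&-2\\0&4&-2&2\end{pmatrix},\qquad \mathbf B\mathbf B^T=\operatorname{diag}(27,27,24,24).$$

Let $\mathbf A$ consist of $n=\max(P,2)$ copies of $\mathbf B$ side by side, so that $\tau=1/8$. Start SP-RD at a copy of $\mathbf b_1$ and a copy of $\mathbf b_2$. A uniform initialization does this with probability $n^2/\binom{4n}{2}>1/8$.

When $\mathbf b_2$ is retained, $\mathbf u=\pm(1,0,0,0)^T$, because these are the only unit vectors in the top eigenspace of $\mathbf G$ orthogonal to $\mathbf b_2$. The squared correlations are $9/25$ for $\mathbf b_1$, zero for $\mathbf b_2$, and $9/(26-1/25)<9/25$ for $\mathbf b_3$ and $\mathbf b_4$. Thus $\Omega$ contains only copies of $\mathbf b_1$. When $\mathbf b_1$ is retained, the same computation with $\mathbf u=\pm(0,1,0,0)^T$ returns a copy of $\mathbf b_2$.

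The selected vectors therefore never change. They are orthogonal, so

$$\operatorname{AR}(\mathbb S)=\frac{102-2(27\cdot9+24\cdot16)/25}{48}=\frac{27}{25}>\frac{17}{16}=1+\frac{\tau}{N-K}.$$

## CONCLUSION

The ratio $1+(\kappa^2-1)/(N-K)$ is a valid guarantee for SP-RD only when $K\in\{1,N-1\}$, where it follows from linear independence alone. Part of the source paper's asymptotic claim survives: by Theorem 2 and Remark 3, the ratio of SP-RD tends to $1$ whenever $K(\kappa^2-1)/N\to0$. By Theorem 3, this condition is also necessary for the worst-case ratio of any selection rule to tend to $1$.

# Supplementary Material

## RELATION TO THE ORIGINAL ARGUMENT

The source paper's proof of (2) fails at its equation (17), which writes the final error as the sum of the squared minima from $K$ executions of Step 3. Each of these terms is the error of an approximation to $\mathbf A$ of rank at most $K$, so their sum is at least $KE_K$. For $\mathbf A=[\mathbf I\ \ \mathbf I]$, however, the final error is $E_K$.

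Its one-sample proof also has a gap: equation (12) drops the cross terms of $\mathbf s\mathbf s^T$ in the singular basis. The proof below needs no such expansion.

## PROOFS OF THEOREMS

**Proof of Theorem 1:** Here $\mathbf R=\mathbf A$, and $\mathbf u$ is a top eigenvector of $\mathbf G$. Since

$$\sum_m(\mathbf u^T\mathbf a_m)^2=\lambda_1=\rho^2\sum_m\|\mathbf a_m\|^2,$$

a most correlated normalized column $\mathbf s$ in $\Omega$ has $(\mathbf u^T\mathbf s)^2\ge\rho^2$. Step 3 does at least as well as $\mathbf s$, and $\mathbf G\succeq\lambda_N(\mathbf I+\tau\mathbf u\mathbf u^T)$. Hence

$$\operatorname{err}(\mathbb S)-E_1\le\lambda_1-\mathbf s^T\mathbf G\mathbf s\le\tau\lambda_N(1-\rho^2).$$

Divide by $E_1$ and use (1). ∎

**Proof of Theorem 2:** Suppose the selected columns are independent. Let $\mathbf Q$ project onto $K$ top eigenvectors of $\mathbf G$, and put $\mathbf H=\mathbf G-\lambda_N\mathbf I$, so that $0\preceq\mathbf H\preceq\tau\lambda_N\mathbf I$. The matrix $\mathbf Q-\Pi_{\mathbb S}$ has trace zero. In the semidefinite order it lies below both $\mathbf Q$ and $\mathbf I-\Pi_{\mathbb S}$, which are projectors of ranks $K$ and $N-K$. Hence

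$$\operatorname{err}(\mathbb S)-E_K=\operatorname{tr}\big((\mathbf Q-\Pi_{\mathbb S})\mathbf H\big)\le\min(K,N-K)\,\tau\lambda_N .$$

Divide by $E_K$ and use (1).

It remains to check that SP-RD returns independent columns. The vector $\mathbf R^T\mathbf a_c=\mathbf R^T\mathbf r_c$ has $c$-th entry $\|\mathbf r_c\|^2$, so the score $\|\mathbf R^T\mathbf s_c\|$ is positive exactly when $\mathbf r_c\ne0$. Since $K<N$, we have $\mathbf u^T\mathbf R\neq0$, so $\Omega$ contains such an index. Every update thus selects a column outside the span of the other $K-1$. In the last $K$ updates, each output column is therefore chosen outside the span of the output columns chosen before it. ∎

**Proof of Theorem 3:** Let $\mathbf Q$ be a real $N\times N$ orthogonal projector of rank $K$ with every diagonal entry equal to $K/N$. One choice is $\sum_f\mathbf v_f\mathbf v_f^*$, where

$$\mathbf v_f=N^{-1/2}\big(e^{2\pi\mathrm i f n/N}\big)_{n=1}^N$$

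and $f$ runs from $-(K-1)/2$ to $(K-1)/2$ in unit steps. These vectors are orthonormal, and the sum is real because $\overline{\mathbf v_f}=\mathbf v_{-f}$.

Put $\mathbf A=\mathbf I+(\kappa-1)\mathbf Q$. Then $\mathbf G=\mathbf A^T\mathbf A=\mathbf I+\tau\mathbf Q$ and $\mathbf A^T\mathbf Q\mathbf A=(1+\tau)\mathbf Q$. So $\mathbf A$ has condition number $\kappa$, columns of equal length, and $E_K=N-K$.

For a $K$-set $\mathbb S$, let $q_1,\dots,q_K\in[0,1]$ be the eigenvalues of the principal submatrix $\mathbf Q_{\mathbb{SS}}$. Their mean is $K/N$. From $\Pi_{\mathbb S}=\mathbf A_{\mathbb S}(\mathbf I+\tau\mathbf Q_{\mathbb{SS}})^{-1}\mathbf A_{\mathbb S}^T$ we get $\operatorname{tr}(\Pi_{\mathbb S}\mathbf Q)=\sum_k(1+\tau)q_k/(1+\tau q_k)$. Therefore

$$\operatorname{err}(\mathbb S)-E_K=\tau\big(K-\operatorname{tr}(\Pi_{\mathbb S}\mathbf Q)\big)=\tau\sum_{k=1}^K\frac{1-q_k}{1+\tau q_k}\ \ge\ \frac{\tau K(N-K)}{N+K\tau}, \tag{3}$$

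by convexity of $q\mapsto(1-q)/(1+\tau q)$. Dividing by $E_K$ gives the bound.

Finally, replace $\mathbf A$ by $[\mathbf A\ \ \mathbf A]$, scaled to have unit columns. This multiplies $\mathbf G$ by a constant. Any $K$ new columns lie in the span of $K$ distinct old ones, so the bound persists. ∎

**Proof of Theorem 4:** We first recall the computation of Deshpande et al. (2006). Let $e_k$ be the $k$-th elementary symmetric polynomial in $\lambda_1,\dots,\lambda_N$. It equals the sum of the $k\times k$ principal minors of $\mathbf A^T\mathbf A$. Appending a column multiplies a Gram determinant by the squared distance of that column from the previous span. Summing over $K$-sets and appended columns gives

$$\mathbb E\operatorname{err}(\mathbb S)=\frac{(K+1)e_{K+1}}{e_K}=\mathbb E\sum_{l\notin T}\lambda_l,$$

where $T$ is a random $K$-subset of $\{1,\dots,N\}$ with probability proportional to $\prod_{l\in T}\lambda_l$.

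Below, $i$ ranges over $1,\dots,K$ and $j$ over $K+1,\dots,N$. Let $d$ be the number of $i\notin T$, which is also the number of $j\in T$. Put

$$\Delta=\sum_{i\notin T}\lambda_i-\sum_{j\in T}\lambda_j,\qquad\text{so that}\qquad \mathbb E\Delta=\mathbb E\operatorname{err}(\mathbb S)-E_K.$$

Since $0\le\Delta\le d\,\tau\lambda_N$,

$$\mathbb E\Delta\le\tau\lambda_N\,\mathbb Ed. \tag{4}$$

Let $p_l=\Pr(l\in T)$. Exchanging $i$ and $j$ shows that $\lambda_i\Pr(i\notin T,\,j\in T)=\lambda_j\Pr(i\in T,\,j\notin T)$. Hence

$$(\lambda_i-\lambda_j)\Pr(i\notin T,\,j\in T)=\lambda_j(p_i-p_j).$$

Also $\Delta\le d\Delta=\sum_{i\notin T,\,j\in T}(\lambda_i-\lambda_j)$, because $\Delta\geq 0$ and $\Delta=0$ when $d=0$. Take expectations and use $\sum_ip_i=K-\mathbb Ed$, $\sum_jp_j=\mathbb Ed$ and (1):

$$\mathbb E\Delta\le\sum_{i,j}\lambda_j(p_i-p_j)=(K-\mathbb Ed)E_K-K\sum_j\lambda_jp_j\le KE_K-N\lambda_N\,\mathbb Ed. \tag{5}$$

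Adding $N$ times (4) to $\tau$ times (5) gives $(N+\tau)\,\mathbb E\Delta\le K\tau E_K$, which is the bound.

For $K=1$, Theorem 3 shows that it is sharp. For $K=N-1$, the projector in that proof is $\mathbf I-\mathbf v\mathbf v^T$ with every $v_n^2=1/N$. Each $\mathbf Q_{\mathbb{SS}}$ then has eigenvalues $1,\dots,1,1/N$, and the equalities in (3) give $\operatorname{AR}(\mathbb S)=1+K\tau/(N+\tau)$. ∎

**Proof of Corollary 5:** Theorem 2 gives (2) for $K\in\{1,N-1\}$. For $2\le K\le N-2$, the number

$$K(N-K)-N=(K-1)(N-K-1)-1$$

is positive unless $(N,K)=(4,2)$. When it is positive, Theorem 3 with a small $\tau>0$ refutes (2). The second example refutes it for $(4,2)$. ∎
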